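\documentclass[a4paper,12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mlt}{mlt}
\DeclareMathOperator{\gd}{gd}
\DeclareMathOperator{\tw}{tw}
\newcommand{\cL}{\mathcal L}
\newcommand{\SG}{\mathcal S_G}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\intercal}

\begin{document}

\title{Forgetting the arrows: the minimum sample size for testing\\ an undirected gene pathway via graph minors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
\textbf{Motivation:} The T2-DAG test of Jin and Wang compares the mean expression of a pathway in two groups, using a known directed acyclic graph. It can be computed once the sample size slightly exceeds the largest number of parents of a gene. Other methods discard the directions and use an undirected Gaussian graphical model. We ask how many samples any test then needs.\\
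\textbf{Results:} We consider two Gaussian samples of total size $n$ with a common precision matrix that is supported on a known undirected graph $G$ and is otherwise unrestricted. Large Mahalanobis distances can be detected uniformly, at every level, if and only if $n\ge\tau(G)+2$. Here $\tau(G)$ is the largest maximum likelihood threshold among the limits of the whitened model. The same condition decides whether the precision matrix can be estimated uniformly within a constant factor. We prove that $\tau$ is minor-monotone and lies between van der Holst's invariant $\nu^=$ and the Gram dimension. It is bounded on a class of graphs exactly when treewidth is. A $k\times k$ lattice with arrows needs $5$ samples. Without arrows, its maximum likelihood estimator still exists with $5$ samples, but testing needs exactly $k+3$; with fewer, no test has worst-case power above its level at any distance. A random cubic graph on $p$ genes needs order $\sqrt p$ samples, and a closed-form test attains this order.\\
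\textbf{Supplementary information:} All proofs follow the Discussion.
\end{abstract}

\section{Introduction}

Expression studies often measure more genes in a pathway than they have subjects. A test for differential expression that accounts for correlation must then obtain the missing information elsewhere, usually from a database of gene interactions. These interactions can be modeled with or without their directions. We show that this choice can change the necessary sample size from a constant to the square root of the number of genes.

Suppose that $n_l$ observations are drawn from $\mathcal N(\mu_l,\Sigma)$ in $\R^p$, for $l=1,2$. We test $H_0:\mu_1=\mu_2$ and measure alternatives by
\[
\DKL=(\mu_1-\mu_2)^\T\Omega(\mu_1-\mu_2),\qquad\Omega=\Sigma^{-1}.
\]
This is the Mahalanobis distance in which \cite{JW} state their power result. Put $n=n_1+n_2$, $N=n_1n_2/n$ and $m=n-2$. Hotelling's $T^2$ test requires $m\ge p$; see \cite{KRSW} for its minimax theory in growing dimension. The T2-DAG test \cite{JW} instead estimates $\Omega$ by regressing each gene on its parents in a directed acyclic graph (DAG). Its theory needs no bound on the condition number of $\Sigma$. Condition-free guarantees for learning Gaussian DAG models appear in \cite{BCGGW,DKY}.

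The estimator behind T2-DAG is supported on the moral graph, which joins the parents of each gene and then erases all directions. It is tempting to keep only this zero pattern. That is the approach of \cite{MCR}, while \cite{Mar} also triangulate the graph. An undirected model is moreover the usual choice when directions are not known, and undirected edges are among the extensions that \cite{JW} leave open.

For undirected graphs, the established answer to the sample size question is the maximum likelihood threshold $\mlt(G)$. It is the least $m$ for which the maximum likelihood estimator (MLE) exists almost surely. Buhl \cite{Buhl} placed it between the clique number and the treewidth plus one. Later work connected it with matrix completion and rigidity \cite{Uhler,GS,BS,BDG}. The threshold is small for sparse graphs: it is $3$ for lattices and at most $4$ for planar or cubic graphs \cite{GS}. For directed graphs it is the maximum in-degree plus one \cite{DFKP}. These results suggest that little is lost with the arrows. However, they concern the existence of an estimator, and do not say whether a reliable test exists.

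We determine when one does. The answer is a graph parameter $\tau(G)$ that, unlike $\mlt(G)$, cannot increase when an edge is contracted. The reason is that two neighboring genes may be almost perfectly correlated, and then act as one gene with the neighbors of both. Such degenerations underlie the spectral invariants of Colin de Verdi\`ere \cite{CdV} and van der Holst \cite{vdH}. The closest statistical use of them that we know is \cite{KKMR}, where grid minors yield hard instances for the preconditioned Lasso. Our lower bounds apply to all procedures. Our upper bound uses the Gram dimension of Laurent and Varvitsiotis \cite{LV}, and it shows that triangulation can waste samples. To our knowledge, the testing threshold of an undirected model has not been studied before.

\section{Methods}

We equip symmetric matrices with the trace inner product and identify them with quadratic forms. For an undirected graph $G=(V,E)$ on $p$ vertices, $\SG$ is the space of symmetric matrices that vanish outside the diagonal and the edges. We write $\tw(G)$ for the treewidth and $K_r$ for the complete graph. A \emph{minor} of $G$ is a graph obtained by deleting vertices, deleting edges and contracting edges.

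\begin{assumption}
The observations are independent and Gaussian with a common covariance matrix, $n_1,n_2\ge1$, and $m=n-2\ge1$.
\end{assumption}

An orthogonal transformation of the observations replaces the data by three independent pieces. These are the scaled means $\sqrt{n_l}\,\bar x^{(l)}$, $l=1,2$, and an $m\times p$ residual matrix $Z$ with independent $\mathcal N(0,\Sigma)$ rows. Put $y=\sqrt N(\bar x^{(1)}-\bar x^{(2)})$.

For a set $\mathcal P$ of precision matrices, the minimax power is
\[
\beta_{\mathcal P}(\alpha,\rho)=\sup_\phi\ \inf\{\E\phi:\Omega\in\mathcal P,\ \DKL>\rho\}.
\]
The supremum is over randomized tests that have level $\alpha$ for all $\Omega\in\mathcal P$. Let $\beta_{\mathcal P}(\alpha,\infty)=\sup_\rho\beta_{\mathcal P}(\alpha,\rho)$. We call the model \emph{testable} if $\beta_{\mathcal P}(\alpha,\infty)=1$ for every $\alpha\in(0,1)$. This is a weak requirement, since the detectable distance may depend on the graph and be as large as we please.

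The directed case provides a baseline. In the model of \cite{JW}, $\Omega=(I-Q)R^{-1}(I-Q)^\T$, where $Q$ is supported on the edges of a DAG and $R$ is positive and diagonal. We allow zero coefficients on edges, which by continuity does not affect the minimax power.

\begin{proposition}\label{prop}
Under Assumption 1, consider a DAG with maximum in-degree $d$. The model is testable if $m\ge d+1$. If $m\le d$, its minimax power equals $\alpha$ for all $\alpha$ and $\rho$.
\end{proposition}

We now remove the arrows.

\begin{assumption}
The graph $G$ is known, and $\Omega$ is an arbitrary positive definite element of $\SG$.
\end{assumption}

We write $\beta_G$ for the minimax power in this model. More generally, a subspace $\cL$ of symmetric matrices that contains a positive definite matrix defines a model, with minimax power $\beta_\cL$. The counterpart of the T2-DAG statistic is
\[
T^2_G=y^\T\widehat\Omega_G\,y,\qquad
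\widehat\Omega_G=\operatorname*{argmax}_{K\in\SG,\,K\succ0}\{\log\det K-\tr(KZ^\T Z)/m\}.
\]
The maximizer exists exactly when no nonzero positive semidefinite $K\in\SG$ satisfies $ZK=0$. Accordingly, let $\mlt(\cL)$ be the least $m$ such that, for almost every $Z\in\R^{m\times p}$, no nonzero positive semidefinite $K\in\cL$ satisfies $ZK=0$. Thus $\mlt(G)=\mlt(\SG)$.

Whitening the data by $\Sigma^{-1/2}$ turns $\SG$ into the subspace $\Sigma^{1/2}\SG\Sigma^{1/2}$, which contains $I$. These subspaces all have the same maximum likelihood threshold, but their limits need not. Let $\mathfrak L(G)$ be the closure, in the Grassmannian, of
\[
\{\Sigma^{1/2}\SG\Sigma^{1/2}:\ \Sigma\succ0,\ \Sigma^{-1}\in\SG\},
\]
and define
\begin{equation}\label{tau}
\tau(G)=\max_{\cL\in\mathfrak L(G)}\mlt(\cL).
\end{equation}
Clearly $\mlt(G)\le\tau(G)\le p$. Our first result shows that $\tau(G)$ is the exact threshold for both testing and estimation.

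\begin{theorem}\label{thm1}
Suppose Assumptions 1 and 2 hold.

\noindent(a) Let $m\ge\tau(G)$. Then $\widehat\Omega_G$ exists almost surely. For every $\eta>0$ there is $C=C(G,m,\eta)$ such that, at all parameter values,
\begin{equation}\label{tight}
\PP\big(C^{-1}\Omega\preceq\widehat\Omega_G\preceq C\Omega\big)\ge1-\eta .
\end{equation}
The model is testable, by rejecting when $T^2_G$ exceeds a constant depending on $G$, $m$ and $\alpha$.

\noindent(b) Let $m<\tau(G)$. Then $\beta_G(\alpha,\infty)\to0$ as $\alpha\to0$. Moreover, for every estimator $\widetilde\Omega$ and every $C\ge1$,
\[
\inf_{\mu_1,\mu_2,\Omega}\PP\big(C^{-1}\Omega\preceq\widetilde\Omega\preceq C\Omega\big)=0 .
\]
\end{theorem}

To compute $\tau(G)$ we compare it with two known invariants.

\emph{1. Van der Holst's invariant} $\nu^=(G)$ is the largest dimension of $\ker K_0$, over positive semidefinite $K_0\in\SG$ with the following property: every quadratic form on $\ker K_0$ is the restriction of an element of $\SG$. This is the dual form of the Strong Arnold Property \cite{vdH}.

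\emph{2. The Gram dimension} $\gd(G)$ is the least $r$ such that every positive semidefinite matrix agrees, on the diagonal and the edges, with a positive semidefinite matrix of rank at most $r$ \cite{LV}.

\begin{theorem}\label{thm2}
Suppose Assumptions 1 and 2 hold.

\noindent(a) If $H$ is a minor of $G$, then $\beta_H(\alpha,\rho)\ge\beta_G(\alpha,\rho)$ for all $\alpha$ and $\rho$. Consequently $\tau(H)\le\tau(G)$.

\noindent(b) We have
\[
\nu^=(G)\le\tau(G)\le\gd(G).
\]
If $m<\nu^=(G)$, then $\beta_G(\alpha,\rho)=\alpha$ for all $\alpha$ and $\rho$.
\end{theorem}

The constants in Theorem \ref{thm1} come from compactness and are not explicit. For larger samples there is an explicit test, which requires only a linear projection. Let $X$ be the $(m+1)\times p$ matrix with first row $y^\T$ and remaining rows $Z$. Let $\mathcal T$ be the space of traceless symmetric matrices of order $m+1$, and put
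\[
q=\dim\mathcal T=\tbinom n2-1,\qquad \ell=\dim\SG=p+|E|.
\]
Let $\mathcal M\subseteq\mathcal T$ consist of the traceless parts of the matrices $XKX^\T$, $K\in\SG$. Let $u$ be the traceless part of $e_1e_1^\T$, scaled to unit norm. Our statistic is $F=\|P_{\mathcal M}u\|^2$, where $P_{\mathcal M}$ is the orthogonal projection onto $\mathcal M$.

\begin{theorem}\label{thm3}
Suppose Assumption 1 holds and $q\ge2\ell/\alpha$. The test that rejects when $F>\ell/(\alpha q)$ has level $\alpha$ for every $\Sigma$. Under Assumption 2, its power is at least
\[
1-\frac{200\sqrt{p\ell}}{\alpha N\DKL}.
\]
\end{theorem}

\begin{remark}
For graphs of bounded degree and fixed $\alpha$, Theorem \ref{thm3} needs order $\sqrt p$ samples and detects $\DKL\gg p/N$. Its level remains valid when the graph is wrong. We do not claim that this distance is optimal.
\end{remark}

\begin{remark}
The inequality $\nu^=\le\gd$ is due to \cite{LV}, who ask whether equality always holds. Theorem \ref{thm2} identifies $\tau(G)$ whenever it does. We do not know whether $\tau$ coincides with either invariant on all graphs.
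\end{remark}

\section{Thresholds of specific pathways}

\subsection{A lattice with and without its arrows}

Consider the $k\times k$ lattice, with $p=k^2$. If all edges point to the right or downward, each gene has at most two parents. By Proposition \ref{prop}, five samples make this DAG testable for every $k$. Five samples also suffice for the MLE of the undirected lattice to exist \cite{GS}.

\begin{theorem}\label{thm4}
For the undirected $k\times k$ lattice with $k\ge3$, we have $\nu^=(G)=\tau(G)=k+1$. Under Assumptions 1 and 2, the model is therefore testable if $n\ge k+3$, and its minimax power equals $\alpha$ at every distance if $n\le k+2$.
\end{theorem}

The moral graph of the directed lattice contains the undirected lattice, so it too needs at least $k+3$ samples. Hence the zero pattern of the T2-DAG estimator does not explain why that test works with few samples. The parametrization by parents is essential.

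\subsection{General graphs}

\begin{corollary}\label{cor}
Let $h(G)$ be the order of the largest complete minor of $G$.

\noindent(i) $h(G)\le\tau(G)\le\min\{\tw(G)+1,\sqrt{2(p+|E|)}\}$. In particular, $\tau$ equals the clique number on chordal graphs.

\noindent(ii) For $r\le3$, $\tau(G)\le r$ if and only if $G$ has no $K_{r+1}$ minor. Also, $\tau(G)\le4$ if and only if $G$ has neither $K_5$ nor $K_{2,2,2}$ as a minor.

\noindent(iii) On any class of graphs, $\tau$ is bounded if and only if treewidth is bounded. For planar graphs, $\tau(G)\ge(\tw(G)+5)/6$.

\noindent(iv) There is $c>0$ such that a uniformly random cubic graph on $p$ vertices satisfies $c\sqrt p\le\tau(G)\le\sqrt{5p}$ with probability tending to one.
\end{corollary}

Every triangulation of $G$ has a clique of order $\tw(G)+1$. By part (i), the triangulated model is testable only if $n\ge\tw(G)+3$. Table \ref{tab} shows that this can be too cautious, just as existence of the MLE can be too optimistic. The Wagner graph is the $8$-cycle with its four long diagonals. It has treewidth $4$, has a $K_4$ minor, and has no $K_5$ or $K_{2,2,2}$ minor. Random cubic graphs are expanders \cite{Bol}, so their treewidth is of order $p$.

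\begin{table}[ht]
\centering
\caption{Smallest total sample size $n$ for three requirements. The last row holds with probability tending to one.}\label{tab}
\begin{tabular}{lccc}
\toprule
Undirected graph & MLE exists & Testable & Best triangulation is testable\\
\midrule
Tree with an edge & $4$ & $4$ & $4$\\
Wagner graph & $\le6$ & $6$ & $7$\\
$k\times k$ lattice, $k\ge3$ & $5$ & $k+3$ & $k+3$\\
Random cubic graph & $\le6$ & $\asymp\sqrt p$ & $\asymp p$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

For a directed pathway the necessary sample size is a local quantity, the largest number of parents. For an undirected pathway it is a global one, and a bound on the degrees does not control it. Between $\mlt(G)$ and $\tau(G)$ the MLE exists almost surely, yet neither it nor any other estimator is uniformly accurate within any constant factor.

These are worst-case statements, and the lower bounds use nearly singular covariance matrices. A known bound on the condition number removes the threshold, because $\|y\|^2$ divided by $\tr(Z^\T Z)$ is then an adequate statistic. The advantage of directions is that they make such a bound unnecessary. We have not assessed how often real pathways come close to the least favorable cases.

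Three problems remain open here. The first is to decide whether $\tau$ equals $\nu^=$ or $\gd$. The second is to find the smallest detectable distance, and explicit critical values for $T^2_G$, just above the threshold. The third is to treat pathways that have both directed and undirected edges.

\section*{Supplementary Material: Proof of Theorems}

The change of variables $x\mapsto A^{-1}x$ turns the model $\cL$ into $A^\T\cL A$ and preserves $\DKL$. We use this without further comment. We also use the following observation twice. Since $y^\T\Omega y$ is noncentral $\chi^2_p$ with parameter $N\DKL$, any estimator $\widetilde\Omega$ with property \eqref{tight} makes the model testable. Indeed, $y^\T\widetilde\Omega y$ is then uniformly bounded in probability under $H_0$, and it diverges in probability, uniformly, as $\DKL\to\infty$.

The first lemma shows that a model is at least as hard as its restriction to the kernel of one of its positive semidefinite elements.

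\begin{lemma}\label{restrict}
Let $K_0\in\SG$ be positive semidefinite and singular, and let the columns of $A$ be a basis of $\ker K_0$. Then $\beta_G(\alpha,\rho)\le\beta_{A^\T\SG A}(\alpha,\rho)$.
\end{lemma}

\begin{proof}
Choose $B$ such that $[A,B]$ is invertible and $B^\T K_0B=I$. Put $A_t=[A,t^{-1/2}B]$. If $K\in\SG$ and $A^\T KA\succ0$, then
\begin{equation}\label{block}
A_t^\T(K+tK_0)A_t\longrightarrow(A^\T KA)\oplus I\qquad(t\to\infty).
\end{equation}
In particular, $K+tK_0$ belongs to the model for large $t$.

Let $\phi$ be a level-$\alpha$ test for $G$ with power at least $b$ whenever $\DKL>\rho$. Define $\phi_t(v_1,\dots,v_n)=\phi(A_tv_1,\dots,A_tv_n)$. Along a sequence $t\to\infty$, these functions converge weak-$*$ in $L^\infty$ to a test $\phi_\infty$.

Fix $K$ as above, and let the $v_i$ have group means $(\mu_l,0)$ and the precision matrix on the left of \eqref{block}. Their joint density converges in $L^1$, and $\DKL$ converges to its value under $A^\T KA$. Hence, under the limiting law, $\phi_\infty$ has size at most $\alpha$ if $\mu_1=\mu_2$ and power at least $b$ if $\DKL>\rho$. Under that law the last block of coordinates is independent standard normal noise. Averaging over it gives the required test for $A^\T\SG A$.
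\end{proof}

The second lemma is the main step in the lower bound. It constructs a mixture of nearly singular models whose residuals cannot be reliably told apart from white noise. Let $\Gamma$ be the standard Gaussian measure on $\R^{m\times p}$.

\begin{lemma}\label{mix}
Suppose $I\in\cL$ and $1\le m<\mlt(\cL)$. There is a random positive semidefinite $K\in\cL$ with $\tr K=1$ and the following property. Let $\Gamma_s$ be the marginal law of $Z$ when, given $K$, its rows are independent $\mathcal N(0,(I+s^{-2}K)^{-1})$. For every $\eta>0$ there are $C_\eta$ and $s_0>0$ such that
\[
\Gamma_s(\mathcal A)\le\eta+C_\eta\Gamma(\mathcal A)\qquad\text{for all Borel sets }\mathcal A\text{ and }0<s\le s_0 .
\]
\end{lemma}

\begin{proof}
Consider the set of $U\in\R^{m\times p}$ for which some positive semidefinite $K\in\cL$ has $\tr K=1$ and $UK=0$. This set is semialgebraic and has positive measure, so it has an interior point. Choose such a $K=K(U)$ semialgebraically in $U$. A semialgebraic map on an open set is real analytic on a dense open subset \cite{BCR}. We can therefore find an open ball $\mathcal B$ on which $K(U)$ is analytic and has constant rank. The orthogonal projection $\Pi(U)$ onto $\ker K(U)$ is analytic on $\mathcal B$, and $U\Pi(U)=U$.

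For $s>0$,
\[
A_s(U):=(I+s^{-2}K)^{-1/2}=\Pi+s(I-\Pi)(s^2I+K+\Pi)^{-1/2}.
\]
Since $K+\Pi\succ0$, the right side is jointly analytic in $(s,U)$, including at $s=0$, where it equals $\Pi(U)$. Let $U$ be uniform on a closed ball in $\mathcal B$, and let $\Xi\sim\Gamma$ be independent of $U$. With $K=K(U)$, the measure $\Gamma_s$ is the law of
\[
\Psi_s(U,\Xi)=\Xi A_s(U).
\]

Because $\Psi_0(U,U)=U$ for all $U\in\mathcal B$, the derivative of $\Psi_0$ is surjective at the points $(U,U)$. The map $\Psi_0$ is analytic on the connected set $\mathcal B\times\R^{m\times p}$. Its derivative is therefore surjective almost everywhere. Choose a compact set of such points with probability at least $1-\eta$.

At each point of this set, some $mp$ of the $2mp$ coordinates give a nonsingular partial derivative. Append the other $mp$ coordinates to $\Psi_s$. Since $\Psi_s\to\Psi_0$ locally in $C^1$, the resulting map is injective, with Jacobian bounded away from zero, on a fixed ball around the point and for all small $s$. The density of $(U,\Xi)$ is bounded. The contribution of this ball to $\Gamma_s$ thus has bounded density and bounded support, uniformly in small $s$. It is therefore at most a constant multiple of $\Gamma$. Finitely many such balls cover the compact set.
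\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $m\ge d+1$, and label the genes in topological order. Gene $j$ has $d_j$ parents, coefficient vector $q_j$ and noise variance $r_j$. Regress column $j$ of $Z$ on its parents, obtaining $\widehat q_j$ and the residual sum of squares $\mathrm{RSS}_j$. Put
\[
\widetilde\Omega=\sum_j(e_j-\widehat q_j)(e_j-\widehat q_j)^\T/\mathrm{RSS}_j .
\]
Up to the normalization of its summands, this is the estimator of \cite{JW}. With $B=(I-Q)R^{-1/2}$ we have $\Omega=BB^\T$ and
\[
B^{-1}\widetilde\Omega B^{-\T}=\sum_j\frac{(e_j-\xi_j)(e_j-\xi_j)^\T}{\mathrm{RSS}_j/r_j},\qquad
\xi_j=r_j^{-1/2}B^{-1}(\widehat q_j-q_j).
\]
The vector $\xi_j$ is supported on indices below $j$. By normal regression theory, $\mathrm{RSS}_j/r_j\sim\chi^2_{m-d_j}$, and $\|\xi_j\|^2$ is distributed as a ratio $\chi^2_{d_j}/\chi^2_{m-d_j+1}$ of independent variables. These laws are free of the parameters. The displayed matrix thus factors into unit triangular and diagonal matrices which, together with their inverses, are uniformly bounded in probability. This gives \eqref{tight} for $\widetilde\Omega$.

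Now let $m\le d$. We use diffuse priors in the manner of the Hunt--Stein theorem \cite{LR}. Take a gene with at least $m$ parents, and make all other genes independent standard normal in both groups. Let $M$ be the $n\times(n-1)$ matrix formed by the intercept and $m$ of the parents. It has full column rank almost surely. Let $v$ be a unit normal to its columns. Generate the chosen gene as
\[
x=Mb+\sigma w,\qquad w=\theta c+\epsilon,
\]
where $c$ is the centered group indicator of unit length and $\epsilon$ is standard normal. Then $N\DKL=\theta^2$. Independently, let $b\sim\mathcal N(0,t^2I)$, let $\log\sigma$ be uniform on $[-t,0]$, and let $\theta=\pm\theta_0$ with a fair sign. Given $M$, the vector $x$ is equivalent to
\[
\big(M^+x,\ \log|v^\T x|,\ \operatorname{sign}v^\T x\big)
=\big(b+\sigma M^+w,\ \log\sigma+\log|v^\T w|,\ \operatorname{sign}v^\T w\big).
\]
For fixed $M$ and $w$, the total variation distance between the first two entries and $(b,\log\sigma)$ tends to zero as $t\to\infty$. The third entry is a fair sign given $M$. By dominated convergence, the distance between the mixtures for $\theta_0$ and for $0$ tends to zero. Since $\theta_0$ is arbitrary, the minimax power is at most $\alpha$. The constant test attains $\alpha$.
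\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
(a) For $\cL\in\mathfrak L(G)$, define
\[
\lambda(\cL,Z)=\min\{\tr(ZKZ^\T):K\in\cL,\ K\succeq0,\ \tr K=1\}.
\]
Since $m\ge\mlt(\cL)$, this is positive for almost every $Z$. It is lower semicontinuous in $\cL$, because a limit of minimizers is feasible for the limiting subspace. We claim that
\begin{equation}\label{unif}
\sup_{\cL\in\mathfrak L(G)}\Gamma\{\lambda(\cL,Z)\le\varepsilon\}\longrightarrow0\qquad(\varepsilon\to0).
\end{equation}
Otherwise, by compactness, there are $\cL_i\to\cL$ and $\eta>0$ with $\Gamma\{\lambda(\cL_i,Z)\le1/i\}\ge\eta$ for all $i$. These events occur infinitely often with probability at least $\eta$. Whenever they do, $\lambda(\cL,Z)=0$, which is a contradiction.

Now whiten the data, so that $\Omega=I$, $Z\sim\Gamma$ and the model is some $\cL\in\mathfrak L(G)$. Put $S=Z^\T Z/m$ and $\lambda=\lambda(\cL,Z)$. For positive semidefinite $K\in\cL$ we have $\tr(KS)\ge(\lambda/m)\tr K$. Hence the likelihood has a maximizer $\widehat K$ almost surely, and $\widehat K^{-1}-S$ is orthogonal to $\cL$. Taking inner products with $\widehat K$ and with $I$ gives $\tr(\widehat KS)=p$ and $\tr\widehat K^{-1}=\tr S$. Therefore
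\[
(\tr S)^{-1}I\preceq\widehat K\preceq(pm/\lambda)I .
\]
Since $m\tr S\sim\chi^2_{mp}$, \eqref{tight} follows from \eqref{unif}. Testability follows from the opening observation.

(b) Choose $\cL\in\mathfrak L(G)$ with $m<\mlt(\cL)$, and whitened copies $\cL_i\to\cL$ of $\SG$. Fix $\eta>0$, and take $K$, $C_\eta$ and $s_0$ from Lemma \ref{mix}. For $s\le s_0$, put $\Omega_s=I+s^{-2}K$. Given $K$, draw $\sqrt{n_1}\mu_1$ and $\sqrt{n_2}\mu_2$ independently from $\mathcal N(0,I-\Omega_s^{-1})$.

Under this prior, the scaled sample means are standard normal and independent of each other and of $(K,Z)$. Let $\PP_0$ be the law of the data when $\mu_1=\mu_2=0$ and $\Omega=I$. By Lemma \ref{mix}, the prior average of $\E\phi$ is at most $\eta+C_\eta\E_0\phi$ for every function $\phi$ with values in $[0,1]$. Also, $N\DKL$ is distributed as $s^{-2}g^\T Kg$, with $g$ an independent standard normal vector. Since $\tr K=1$, it diverges in probability as $s\to0$.

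To return to the graph, replace $\Omega_s$ by its orthogonal projection onto $\cL_i$, keeping the means. For fixed $s$, the matrices $\Omega_s$ lie in a compact set of positive definite matrices, and their projections converge to them uniformly. So for large $i$ the new prior lies in the model $\cL_i$, changes $\DKL$ by a factor of at most two, and satisfies
\begin{equation}\label{dom}
\text{prior average of }\E\phi\le2\eta+C_\eta\E_0\phi\qquad\text{for all }\phi .
\end{equation}
The model $\cL_i$ is the model $G$ in other coordinates, and $\PP_0$ is one of its null distributions.

Given $\rho$, choose $s$ and then $i$ so that $\DKL>\rho$ has prior probability at least $1-\eta$. Then \eqref{dom} gives $\beta_G(\alpha,\rho)\le3\eta+C_\eta\alpha$. The constant $C_\eta$ does not depend on $\rho$. Letting $\rho\to\infty$, then $\alpha\to0$, and then $\eta\to0$ proves the first claim.

For the second claim, note that projection onto $\cL_i$ preserves the trace, because $I\in\cL_i$. Thus $\tr\Omega=p+s^{-2}$ throughout the prior. The event $C^{-1}\Omega\preceq\widetilde\Omega\preceq C\Omega$ forces $\tr\widetilde\Omega$ into the interval $[C^{-1}(p+s^{-2}),C(p+s^{-2})]$. Choose $J$ values of $s\le s_0$ with disjoint intervals, and one $i$ for which \eqref{dom} holds at all of them. One of these intervals has $\PP_0$-probability at most $1/J$ of containing $\tr\widetilde\Omega$. The infimum in the theorem is therefore at most $2\eta+C_\eta/J$. Let $J\to\infty$ and then $\eta\to0$.
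\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(a) Deleting an edge gives a submodel, which cannot lower the minimax power. To delete a vertex $a$, apply Lemma \ref{restrict} to the form $x_a^2$. To contract an edge $ab$, apply it to $(x_a-x_b)^2$. In both cases the restrictions of $\SG$ to the kernel are exactly the forms supported on the smaller graph. Hence $\beta_H\ge\beta_G$. Taking $m=\tau(G)$ and applying Theorem \ref{thm1} to both graphs gives $\tau(H)\le\tau(G)$.

(b) Let $r=\nu^=(G)$. By Lemma \ref{restrict}, $\beta_G$ is at most the minimax power of the unrestricted model in dimension $r$. That model is a complete DAG, with maximum in-degree $r-1$. If $m<r$, Proposition \ref{prop} gives $\beta_G(\alpha,\rho)=\alpha$. Theorem \ref{thm1}(a) then implies $\tau(G)\ge r$.

For the upper bound, put $r=\gd(G)$, and let $\pi_\cL$ denote orthogonal projection onto $\cL$. We claim that, for each $\cL\in\mathfrak L(G)$ and each $Y\succeq0$, some $Z\in\R^{r\times p}$ satisfies
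\[
\pi_\cL(Z^\T Z)=\pi_\cL(Y).
\]
For $\cL=\SG$ this is the definition of $r$. It passes to $A^\T\SG A$, because $\langle A^\T KA,Y\rangle=\langle K,AYA^\T\rangle$. If $\cL_i\to\cL$ are whitened copies of $\SG$, the corresponding $Z_i$ satisfy $\tr(Z_i^\T Z_i)=\tr Y$, because $I\in\cL_i$. A convergent subsequence proves the claim.

We finish with the generic rank argument of \cite{Uhler,GS}. By the claim, the polynomial map $Z\mapsto\pi_\cL(Z^\T Z)$ has an image with nonempty interior in $\cL$. By Sard's theorem its derivative is surjective at some point, and hence almost everywhere. If $K\in\cL$ and $ZK=0$, then $K$ is orthogonal to the range of the derivative at $Z$. So $K=0$ for almost every $Z$, and $\mlt(\cL)\le r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Under $H_0$, $OX$ has the same law as $X$ for every orthogonal $O$, and this operation replaces $\mathcal M$ by $O\mathcal MO^\T$. The orthogonal group acts irreducibly on $\mathcal T$. Hence, for Haar distributed $O$, the unit vector $O^\T uO$ has second moment operator $I/q$. It follows that $\E F=\E(\dim\mathcal M)/q\le\ell/q$. Markov's inequality gives the level.

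Under Assumption 2, put $\kappa=N\DKL$ and $W=X\Omega X^\T$. The traceless part of $W$ lies in $\mathcal M$. For a unit vector $Y\in\mathcal T$, the Gaussian quadratic form $\langle W,Y\rangle$ has mean $\kappa Y_{11}$ and variance $2p+4\kappa\|Ye_1\|^2$. Thus $a=\langle W,u\rangle$ has mean at least $\kappa/\sqrt2$ and variance at most $2p+4\kappa$.

Let $b$ be the norm of the projection of $W$ onto $\mathcal T\cap u^\perp$. This projection has mean zero. Over an orthonormal basis of all symmetric matrices of order $m+1$, the sum of $\|Ye_1\|^2$ is $n/2$. Therefore $\E b^2\le2pq+2\kappa n$.

Put $f=\ell/(\alpha q)\le1/2$. Since $F\ge a^2/(a^2+b^2)$, the test rejects whenever $a>\kappa/2$ and $2fb^2<\kappa^2/4$. From $q\ge2\ell$ and $q\ge2n^2/9$ we get $\ell n/q\le\frac32\sqrt\ell$. By the inequalities of Chebyshev and Markov, the probability of acceptance is at most
\[
\frac{24(2p+4\kappa)}{\kappa^2}+\frac{16p\ell+24\kappa\sqrt\ell}{\alpha\kappa^2}.
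\]
For $\kappa\ge\sqrt{p\ell}$ this is at most $184\sqrt{p\ell}/(\alpha\kappa)$. For smaller $\kappa$ the stated bound is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
The lattice has treewidth $k$, and $\gd\le\tw+1$ \cite{LV}. By Theorems \ref{thm1} and \ref{thm2}, it suffices to show $\nu^=(G)\ge k+1$. A related construction for triangular lattices appears in \cite{CdV}.

Put $w=k-1$. Let $V_1$ be the union of the first column and the last row, and let $V_2$ be the rest of the last column. Both sets are connected. The remaining vertices form $w-1$ columns of height $w$, whose variables we denote by $x_1,\dots,x_{w-1}\in\R^w$.

For $1\le s\le w-2$, let $T_s$ be block diagonal. It has a positive definite $2\times2$ block on each pair of rows $(i,i+1)$ with $i\equiv s\pmod 2$, and its other diagonal entries equal $1$. Let $K_0$ be the sum of the squared differences across all edges inside $V_1$ or inside $V_2$, plus
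\[
\sum_{s=1}^{w-2}(x_{s+1}-T_sx_s)^\T T_s^{-1}(x_{s+1}-T_sx_s).
\]
The $s$th term equals $x_{s+1}^\T T_s^{-1}x_{s+1}-2x_s^\T x_{s+1}+x_s^\T T_sx_s$. Both $T_s$ and $T_s^{-1}$ are tridiagonal, so $K_0\in\SG$, and clearly $K_0\succeq0$. On $\ker K_0$, the variables take common values $z_1$ on $V_1$ and $z_2$ on $V_2$, and $x_{s+1}=T_sx_s$. The kernel has coordinates $(z_1,z_2,x_1)$ and dimension $k+1$.

The restrictions of $\SG$ to the kernel include
\[
z_1^2,\quad z_2^2,\quad z_1z_2,\quad z_1x_{1,i},\quad z_2x_{w-1,i}\qquad(1\le i\le w).
\]
Since the $T_s$ are invertible, these span all monomials that involve $z_1$ or $z_2$. The restrictions also include all $x_{s,i}^2$ and $x_{s,i}x_{s,i+1}$. It remains to choose the blocks so that these span the quadratic forms in $x_1$.

This is the nonvanishing of a polynomial in the entries of the blocks. Positive definite blocks form an open set among symmetric blocks. It is therefore enough to verify the condition for one choice of symmetric blocks, whether or not they are positive definite.

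Take every block to be $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Call the exchange of all pairs $(i,i+1)$ with $i\equiv s\pmod2$ round $s$. Then $x_{s+1}$ arises from $x_1$ by rounds $1,\dots,s$. Extend the sequence by letting round $0$ produce $x_1$ and by applying round $w-1$ to $x_{w-1}$. These $w$ alternating rounds form the odd--even transposition network, which reverses a list of length $w$ \cite[\S5.3.4]{Knuth}. Hence every two entries are exchanged in some round. They are adjacent in $x_1$ if this is round $0$, and adjacent in $x_s$ if it is round $s\ge1$. So every product $x_{1,i}x_{1,j}$ occurs, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) The zero matrix shows $\nu^=(K_r)=r$, so Theorem \ref{thm2} gives the lower bound. The upper bounds follow from $\gd\le\tw+1$ and $\gd(\gd+1)/2\le p+|E|$ \cite{Bar,LV}. For chordal graphs, $\tw+1$ is the clique number.

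(ii) By \cite{LV}, the stated exclusions of minors characterize $\gd\le r$ for $r\le3$ and $\gd\le4$. This proves sufficiency. For necessity, by (i) we need only show $\nu^=(K_{2,2,2})\ge5$. Label the non-edges $14$, $25$ and $36$, and take $K_0=(x_1+x_2+x_3)^2$. Its kernel has dimension five. On it, $x_1x_4=-(x_2+x_3)x_4$, and the other two missing products are obtained in the same way.

(iii) A $k\times k$ lattice minor forces $\tau(G)\ge k+1$, by Theorems \ref{thm2} and \ref{thm4} for $k\ge3$ and by (i) for $k=2$. Graphs without a fixed lattice minor have bounded treewidth \cite{RS}. Planar graphs without a $k\times k$ lattice minor have treewidth at most $6k-5$ \cite{RST}. Take $k=\tau(G)$; the case $\tau(G)=1$ is an edgeless graph. The converse is in (i).

(iv) With probability tending to one, a random cubic graph has a complete minor of order at least $c\sqrt p$ \cite{FKO}. Apply (i) with $|E|=3p/2$.
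\end{proof}

\end{document}
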